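# Exact limit on the exponential convergence rate of linear distributed optimization protocols for heterogeneous linear multi-agent systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast heterogeneous linear agents can minimize a sum of private, smooth, strongly convex costs under a linear coupling constraint, such as output consensus. Gradients are measured only at the actual outputs, and all states must stay bounded. The agents are controllable and right-invertible, with no zeros on the imaginary axis. We show that, at a given exponential rate, the unstable zeros of an agent act as a loss of strong convexity that does not depend on the other agents. Every rate at which the problem remains strongly convex after these losses is attained by a distributed proportional-integral (PI) protocol, under continuous, periodic or event-triggered communication. If each agent has the same dynamics in all output coordinates, no coordinatewise linear time-invariant protocol does better in the worst case over costs and dimension, even a centralized one. For consensus with at most one unstable zero per agent, the limit is the root of an explicit scalar equation.

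## 1. Introduction

Distributed optimization is increasingly carried out by physical agents, such as vehicles and generators, whose outputs are the decision variables. One approach runs an algorithm on virtual variables and lets each agent track the result (Tang et al., 2019). It needs gradients at points that the agent has not visited. A second approach feeds back the gradient at the actual output (Li et al., 2020), which is the only option when the cost is sensed rather than known.

Li et al. (2021) gave a PI law of the second kind and proved exponential convergence of the outputs when $\operatorname{rank}(C_iB_i)=q$. Their feedback turns each agent into an integrator, so higher gains seem to give any rate. However, it leaves the zero dynamics uncontrolled. Agents 5 and 6 in their first example have a zero at $0.6$, and the states of these agents diverge from almost every initial condition. This raises the question of which rates are possible when the states must stay bounded.

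Without agent dynamics, the best rate per gradient evaluation is known (Drori and Taylor, 2022). With dynamics, multiplier methods (Zames and Falb, 1968; Lessard et al., 2016) certify the rate of a given controller (Nelson and Mallada, 2017). Lessard and Seiler (2019) and Scherer and Ebenbauer (2021) optimize over controllers for fixed or causal multipliers, and the latter allow a plant in the loop. Wu et al. (2024) and Ozaslan et al. (2025) use Nevanlinna–Pick interpolation for quadratic costs or with the circle criterion. Kharitenko and Scherer (2022) show that the multiplier test for a given discrete-time loop is exact once the dimension is lifted. To our knowledge, none of these works finds the best rate through unstable zeros for nonquadratic costs, or shows how the limits of different agents combine.

Let cost $i$ be $m_i$-strongly convex with a $w_i$-Lipschitz gradient. The contributions of this paper are as follows.

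1) We define a function $\gamma_i(\alpha)$ that depends only on the unstable zeros of agent $i$. The rate $\alpha$ is attainable if the problem stays strongly convex on its feasible set when each $m_i$ is lowered by $(w_i-m_i)\gamma_i(\alpha)$. This holds for controllable, right-invertible agents without imaginary zeros, and for any homogeneous linear coupling constraint. The protocol exchanges one auxiliary vector per agent, continuously or at discrete instants.

2) For agents with the same dynamics in every coordinate, this condition is exact. No coordinatewise linear time-invariant protocol exceeds the resulting rate for all costs and dimensions.

3) For one unstable zero $z_i$ we obtain $\gamma_i(\alpha)=2\alpha^2/(z_i(z_i+3\alpha))$. One consequence is that slow agents are carried by the others in consensus, whereas two slow agents limit a resource allocation network of any size.

Section 2 collects the tools, and Section 3 states the problem and defines the loss. Section 4 proves the main theorems. Section 5 gives examples, and Section 6 concludes.

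## 2. Preliminaries

### 2.1 Notations

We write $\mathrm j$ for the imaginary unit and $\operatorname{He}X=(X+X^*)/2$. Given a rate $\alpha>0$, let $\|x\|_{[t]}^2=\int_0^te^{2\alpha\tau}\|x(\tau)\|^2d\tau$.

Transfer functions are written in the shifted variable $p=s+\alpha$, so $s=0$ corresponds to $p=\alpha$. "The axis" means $p=\mathrm j\omega$. Let $\mathbb A$ be the set of functions that are analytic for $\operatorname{Re}p>0$, continuous on the closed half-plane including infinity, and real for real $p$. Put
$$\langle F,G\rangle=\int_{\mathbb R}F(\mathrm j\omega)^*G(\mathrm j\omega)\,\frac{\alpha\,d\omega}{\pi(\alpha^2+\omega^2)}.$$

Let $Z$ be a finite multiset in the open right half-plane, closed under conjugation, and let
$$\Theta_Z(p)=\prod_{z\in Z}\frac{z+\alpha-p}{z+\alpha+p}.$$
We say that $F$ *vanishes on* $Z$ if $F/\Theta_Z\in\mathbb A$. Let $\mathcal H_Z$ be the space of proper real rational functions with denominator $\prod_{z\in Z}(p+z+\alpha)$. If $g\in\mathcal H_Z$ and $F$ vanishes on $Z$, then $g(-p)F(p)\in\mathbb A$, and Poisson's formula gives
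$$\langle g,F\rangle=g(-\alpha)F(\alpha).\tag{1}$$

### 2.2 Graph theory

The $N$ agents communicate over an undirected graph. A *coupling matrix* is a symmetric positive semidefinite $L\in\mathbb R^{N\times N}$ with $L_{il}=0$ whenever $i\ne l$ are not neighbors. The main example is the Laplacian of a connected graph, whose kernel is spanned by $\mathbf 1_N$.

### 2.3 Interpolation and multipliers

We use the positive real form of the tangential Nevanlinna–Pick theorem. Its hypothesis says that the Pick matrix is positive definite.

**Lemma 1** (Ball et al., 1990). *Let $F^0\in\mathbb A^{n\times n}$ satisfy $\langle g,F^0g\rangle>0$ for all nonzero $g\in\mathcal H_{Z_1}\times\dots\times\mathcal H_{Z_n}$. Then there is a rational $F\in\mathbb A^{n\times n}$ with $\operatorname{He}F$ uniformly positive definite on the closed half-plane, such that $F(\alpha)=F^0(\alpha)$ and row $l$ of $F-F^0$ vanishes on $Z_l$ for each $l$.*

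Let $\mathcal M_\alpha$ be the convex cone of functions
$$M(p)=h_0-\int_{\mathbb R}e^{-pt}h(t)\,dt,\qquad h_0>0,\quad h\ge0,\quad \int e^{\pm\alpha t}h(t)\,dt\le h_0.\tag{2}$$
These are rate-weighted Zames–Falb multipliers (Freeman, 2018; Michalowsky et al., 2021). They satisfy $\operatorname{Re}M(\mathrm j\omega)\ge M(0)>0$.

With $\nu=\sum_{n\ge1}(h/h_0)^{*n}/n$, define
$$M_+(p)=h_0\,e^{-\int_0^\infty e^{-pt}\nu(t)dt},\qquad M_-(p)=e^{-\int_0^\infty e^{-pt}\nu(-t)dt},\qquad R=M_+/M_-.$$
Both factors are invertible in $\mathbb A$. On the axis, $M=M_+\overline{M_-}$ and $\operatorname{Re}R=\operatorname{Re}M/|M_-|^2>0$. The next lemma is the ladder factorization of random walks (Feller, 1971).

**Lemma 2.** *If $h_0=1$, then $M_\pm(p)=1-\int_0^\infty e^{-pt}h_\pm(t)dt$ with $h_\pm\ge0$. Both factors are positive, nondecreasing and concave on $(-\alpha,\infty)$.*

*Proof.* For $|\theta|<\alpha$, strict convexity gives $\int e^{\theta t}h<1$, so the series for $\nu$ converges in $L^1(e^{\theta t}dt)$. Hence $M_\pm$ are positive on $(-\alpha,\infty)$ and have the stated form there, for some real $h_\pm$.

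Expanding the exponential shows that $1/M_-(-p)$ is the transform of a nonnegative measure $\varpi$ on $(-\infty,0]$. Comparing kernels on $t>0$ in $M_+(p)=M(p)/M_-(-p)$ gives $h_+=h*\varpi\ge0$. Likewise $h_-\ge0$. Monotonicity and concavity follow. ∎

**Lemma 3.** *Consider $\dot\xi=\mathcal A\xi+\mathcal Bb+d$, $y=\mathcal C\xi$, $b_i=\nabla\phi_i(y_i)$. Assume that $\mathcal A+\alpha I$ is Hurwitz and that the transfer matrix from $b$ to $y$ is $-K\otimes I_q$. Let each $\phi_i$ be convex with an $\ell_i$-Lipschitz gradient and $\nabla\phi_i(0)=0$, and let $\ell=\operatorname{diag}(\ell_i)$. Suppose that, for some $\epsilon>0$ and $M=\operatorname{diag}(M_i)$ with $M_i\in\mathcal M_\alpha$,*
$$\operatorname{He}[M(K+\ell^{-1})]\succeq\epsilon I\quad\text{on the axis}.\tag{3}$$
*Then there is a constant $c$, independent of $t$ and of the $\phi_i$, such that*
$$e^{\alpha t}\|\xi(t)\|+\|\xi\|_{[t]}\le c\,(\|\xi(0)\|+\|d\|_{[t]}).\tag{4}$$

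*Proof.* Fix an agent, drop its index, and take $\phi(0)=0$. The function $\psi^*=\phi^*-\|\cdot\|^2/(2\ell)$ is closed and convex. It and its conjugate $\psi$ are nonnegative and vanish at $0$. Since $a=y-b/\ell\in\partial\psi^*(b)$,
$$b(t)^\top a(t')\le\psi^*(b(t))+\psi(a(t')),$$
with equality for $t'=t$. Suppose that $\tilde a=e^{\alpha t}a$ and $\tilde b=e^{\alpha t}b$ are in $L^2$, and extend them by zero to $t<0$. Then
$$\int\tilde b^\top M\tilde a\,dt\ge M(\alpha)\int e^{2\alpha t}\psi^*(b)\,dt+M(-\alpha)\int e^{2\alpha t}\psi(a)\,dt\ge0.$$

The same inequality holds for $\theta\phi$ with $\theta\in[0,1]$, and all these loops are well posed. By (3), the linear part satisfies the strict opposite inequality. These are the hypotheses of Theorem 1 of Megretski and Rantzer (1997), so the weighted loop maps $L^2$ inputs to $L^2$ signals.

Let $\tilde y^0$ be the weighted response of the linear part to $\xi(0)$ and $d$. Combining the last inequality with (3) gives $\epsilon\|\tilde b\|_{L^2}\le\|M\|_\infty\|\tilde y^0\|_{L^2}$. Now (4) follows from causality and the stability of $\mathcal A+\alpha I$. ∎

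## 3. Problem Formulation

Agent $i$ has the dynamics
$$\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i\in\mathbb R^q.\tag{5}$$
It measures $x_i$ and $\nabla f_i(y_i)$. The stacked output $y$ should converge to the solution $y^*$ of
$$\min\ \sum_{i=1}^Nf_i(y_i)\quad\text{s.t.}\quad(L\otimes I_q)y=0.\tag{6}$$
For a Laplacian this is optimal output consensus. For $L=\mathbf 1_N\mathbf 1_N^\top$ it is resource allocation.

**Assumption 1.** $L$ is a coupling matrix with $\ker L\ne\{0\}$.

**Assumption 2.** $f_i$ is $m_i$-strongly convex with a $w_i$-Lipschitz gradient, where $0<m_i<w_i$.

**Assumption 3.** $(A_i,B_i)$ is controllable, and $\begin{bmatrix}sI-A_i&-B_i\\C_i&0\end{bmatrix}$ has full row rank whenever $\operatorname{Re}s=0$.

Put $\ell_i=w_i-m_i$ and $\mathsf m=\operatorname{diag}(m_i)$. If the columns of $V$ form a basis of $\ker L$, let $K_0=V(V^\top\mathsf mV)^{-1}V^\top$.

Let $\pi_i(s)$ be the last invariant factor of the matrix in Assumption 3, and let $Z_i$ be the multiset of its roots with positive real part. These are the *unstable zeros* of agent $i$. The Smith form gives polynomial matrices $X_i,U_i$ with
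$$(sI-A_i)X_i=B_iU_i,\qquad C_iX_i=\pi_iI_q.\tag{7}$$

An agent is *isotropic* if it consists of $q$ copies of one single-input single-output system. In that case $\pi_i$ is the numerator of that system before any cancellation.

**Definition 1.** For isotropic agents, a *linear protocol* is a finite-dimensional linear time-invariant controller that reads all $x_i$ and $\nabla f_i(y_i)$ and treats all coordinates alike. It may be centralized. The closed loop is
$$\dot\chi=(\mathcal A\otimes I_q)\chi+(\mathcal B\otimes I_q)\nabla f(y),\qquad y=(\mathcal C\otimes I_q)\chi.$$
Initial states may be restricted to $\mathcal S\otimes\mathbb R^q$, where $\mathcal S$ is an $\mathcal A$-invariant subspace containing the range of $\mathcal B$. The protocol *attains the rate* $\alpha$ if all $x_i$ are bounded and $\|y(t)-y^*\|=O(e^{-\alpha t})$, for every $q$, all costs satisfying Assumption 2, and all such initial states.

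The law of Li et al. (2021) has this form, with $\mathcal S$ given by $\sum_i\eta_i=0$.

**Definition 2.** For $M\in\mathcal M_\alpha$, let $\gamma(M)$ be the least $\gamma\ge0$ such that
$$R(\alpha)g(\alpha)g(-\alpha)+\gamma\langle g,Rg\rangle\ge0\quad\text{for all }g\in\mathcal H_Z.\tag{8}$$
The *curvature loss* of $Z$ is $\gamma_Z(\alpha)=\inf_{M\in\mathcal M_\alpha}\gamma(M)$.

Scaling $M$ does not change $\gamma(M)$, and $\gamma_\emptyset=0$. Write $\gamma_i=\gamma_{Z_i}$ and $D(\alpha)=\operatorname{diag}(\ell_i\gamma_i(\alpha))$. Define
$$\alpha^*=\sup\{\alpha>0:\ \mathsf m-D(\alpha)\text{ is positive definite on }\ker L\}.\tag{9}$$

**Lemma 4.** *Let $Z$ be nonempty.*

*(a) If $Z=\{z\}$, then*
$$\gamma_Z(\alpha)=\frac{2\alpha^2}{z(z+3\alpha)}.\tag{10}$$

*(b) $\gamma_Z$ is positive, and $c_1\alpha^2\le\gamma_Z(\alpha)\le c_2\alpha^2$ on $(0,1]$ for some $c_1,c_2>0$ depending on $Z$.*

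*(c) $\gamma_Z$ is strictly increasing.*

*Proof.* (a) Put $\zeta=z+\alpha$ and $g=c+d\,(p+\alpha)/(p+\zeta)$. Let $F_0=(1+\gamma)R(\alpha)$ and $F_1=\gamma R(\zeta)$. By Cauchy's formula, the left side of (8) equals
$$F_0c^2+\frac{2\alpha}{\alpha+\zeta}(F_0+F_1)cd+\frac\alpha\zeta F_1d^2.$$
This form is nonnegative exactly when $\alpha/\zeta\le F_0/F_1\le\zeta/\alpha$. The same calculation for the positive form $\langle g,Rg\rangle$ gives $R(\alpha)/R(\zeta)>\alpha/\zeta$, so the left inequality always holds. Therefore
$$1+\frac1{\gamma(M)}=\frac{\zeta R(\zeta)}{\alpha R(\alpha)}.$$

By Lemma 2, $M_+(p)/(p+\alpha)$ is nonincreasing and $M_-$ is nondecreasing. Hence $R(\zeta)/R(\alpha)\le(\zeta+\alpha)/(2\alpha)$. This value is approached by $M=R=(p+\alpha)/(p+\alpha+n)$ as $n\to\infty$. Thus $1+1/\gamma_Z=(z+\alpha)(z+2\alpha)/(2\alpha^2)$, which is (10).

(b) Take $g=\Theta_Z-1$ and $\vartheta=\Theta_Z(\alpha)=\prod_{z\in Z}z/(z+2\alpha)\in(0,1)$. Since $|g|\le2$ on the axis, $\langle g,Rg\rangle\le4R(\alpha)$. Also $\Theta_Z(-\alpha)=1/\vartheta$. So (8) gives $\gamma(M)\ge(1-\vartheta)^2/(4\vartheta)$ for every $M$, which proves positivity and the lower bound.

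For the upper bound, take $M=R=(p+\alpha)/(p+\alpha+1)$. Write $g=c+(p+\alpha)u$ with $u$ strictly proper. Then $R(\alpha)\le2\alpha$ and $-g(\alpha)g(-\alpha)\le\alpha^2u(\alpha)^2$. For $\alpha\le1$,
$$\langle g,Rg\rangle\ge\frac\alpha{5\pi}\int_1^2\Big|\frac c{\mathrm j\omega+\alpha}+u(\mathrm j\omega)\Big|^2d\omega\ge c'\alpha\,u(\alpha)^2.$$
The last step holds because the integral is a positive definite form in $c$ and the numerator coefficients of $u$, continuous in $\alpha\in[0,1]$. Hence $\gamma(M)\le2\alpha^2/c'$.

(c) Let $\alpha'=\alpha+\epsilon$ with $\epsilon>0$, and let $M\in\mathcal M_{\alpha'}$ have $h_0=1$. With $h_-$ reflected to $t<0$, its kernel is $h=h_++h_--h_+*h_-$. Set
$$\tilde M(p)=M_+(\epsilon+p)M_-(\epsilon-p).$$
This change multiplies $h_\pm$ by $e^{-\epsilon|t|}$, and it multiplies their convolution by at most that factor. So the new kernel is nonnegative. Also $\tilde M(\pm\alpha)>0$. Thus $\tilde M\in\mathcal M_\alpha$, and $\tilde R(p)=R(p+\epsilon)$.

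Rescale so that $R(\alpha')=1$, and take $\gamma>\gamma(M)$. At the rate $\alpha'$, Lemma 1 applies to $F^0=R(\gamma+\Theta_Z/\Theta_Z(\alpha'))$, by (1) and (8). It gives $F$ with positive real part and $F(\alpha')=1+\gamma$, such that $F-\gamma R$ vanishes on $Z$.

Now work at the rate $\alpha$, with $\tilde F(p)=F(p+\epsilon)$. Harnack's inequality bounds $\operatorname{Re}\tilde F(\mathrm j\omega)$ from below on $|\omega|\le1$, independently of $M$ and $\gamma$. Since $\mathcal H_Z$ is finite-dimensional, (1) gives
$$g(\alpha)g(-\alpha)+\gamma\langle g,\tilde Rg\rangle=\langle g,\tilde Fg\rangle\ge c''\|g\|_\infty^2\ge c''\langle g,\tilde Rg\rangle,$$
where $c''>0$ depends only on $\alpha$, $\alpha'$ and $Z$. Using $\gamma_Z(\alpha)>0$ and taking infima, we get $\gamma_Z(\alpha)\le\gamma_Z(\alpha')-c''$. ∎

**Remark 1.** By Lemma 4, $\alpha^*>0$. On $\ker L$, the matrix $\mathsf m-D(\alpha)$ is positive definite for every $\alpha<\alpha^*$, and it is not even positive semidefinite for $\alpha>\alpha^*$.

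## 4. Main Results

### 4.1 Continuous communication

Each agent uses a local filter, whose design does not involve the other agents.

**Lemma 5.** *Let $\ell>0$ and $\delta>\ell\gamma_Z(\alpha)$. There are $M\in\mathcal M_\alpha$, $\epsilon>0$ and a rational $T\in\mathbb A^{2\times2}$, of relative degree as large as desired, with the following properties. First, $T(\alpha)=I$ and the first row of $T$ vanishes on $Z$. Second, for all $r,b\in\mathbb C$ and $\binom yv=T(\mathrm j\omega)\binom rb$,*
$$\operatorname{Re}\big[\bar rv-\bar bM(\mathrm j\omega)(y-b/\ell)\big]+\delta|r|^2\ge\epsilon(|r|^2+|b|^2).\tag{11}$$

*Proof.* Choose $M$ with $\ell\gamma(M)<\delta$. Give $\mathcal H_Z$ the inner product $[\cdot,\cdot]$ for which $[g,g]=\langle g,Rg\rangle$. Define $e_\pm\in\mathcal H_Z$ by
$$[e_+,g]=g(\alpha)/M_-(\alpha),\qquad[e_-,g]=M_+(\alpha)g(-\alpha).$$
Choose $\lambda>0$ so that $e_+$ and $\lambda e_-$ have the same norm, and let $e=e_+-\lambda e_-$. Then $[e_+,e]=-\lambda[e_-,e]=[e,e]/2$. Taking $g=e$ in (8) gives
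$$[e,e]\le4\lambda\gamma(M)<4\lambda\delta/\ell.$$

Now set
$$F^0=\begin{pmatrix}\delta&1/M_-\\-\lambda M_+\Theta_Z/\Theta_Z(\alpha)&\lambda R/\ell\end{pmatrix}.$$
For $x=(c,g)\in\mathcal H_\emptyset\times\mathcal H_Z$, (1) gives
$$\langle x,F^0x\rangle=\delta c^2+c[e,g]+(\lambda/\ell)[g,g],$$
which is positive definite. Take $F$ from Lemma 1 and define
$$T=\begin{pmatrix}-F_{21}/(\lambda M_+)&1/\ell-F_{22}/(\lambda R)\\F_{11}-\delta&F_{12}M_-\end{pmatrix}.$$
Then $T(\alpha)=I$, and the first row vanishes on $Z$. For $x=(r,M_-b)$, the quantity $\operatorname{Re}x^*Fx$ is the left side of (11) with multiplier $\lambda M$. So (11) holds after renaming $\lambda M$ as $M$.

It remains to make $T$ rational and of high relative degree. After reducing $\epsilon$, the zero matrix also satisfies (11), and hence so does $\theta T$ for every $\theta\in[0,1]$. As $\varepsilon\downarrow0$, the values of $(2\alpha/(p+\alpha))^\varepsilon$ on the axis approach the set $[0,1]$ uniformly. Multiplying $T$ by this function, for small $\varepsilon$, therefore preserves all the properties with a smaller $\epsilon$. It also makes $T(\infty)=0$.

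Each entry now has the form $G$ or $\Theta_ZG$, with $G\in\mathbb A$ and $G(\infty)=0$. For any $n$, such a $G$ is a uniform limit of functions $G_1(p)(1+\varepsilon p)^{-n}$, where $G_1$ is a real polynomial in $(p-\alpha)/(p+\alpha)$. Adding a small multiple of $(p+\alpha)^{-n}$ restores the value at $\alpha$. A close enough approximation preserves (11). ∎

Fix $\alpha<\alpha^*$. Choose $\delta_i>\ell_i\gamma_i(\alpha)$ such that $\mathsf m-\operatorname{diag}(\delta_i)$ is positive definite on $\ker L$. Take $T_i$ and $M_i$ from Lemma 5, and choose $H_i$ with $A_i+B_iH_i+\alpha I$ Hurwitz. Writing $\partial=d/dt$, the protocol is
$$\begin{aligned}
b_i&=\nabla f_i(y_i)-m_iy_i,\qquad\binom{\bar y_i}{v_i}=(T_i\otimes I_q)\binom{r_i}{b_i},\\
\dot r_i&=k\Big(-v_i-m_ir_i-\sum_lL_{il}r_l-\eta_i\Big),\\
\dot\eta_i&=k\sum_lL_{il}r_l,\qquad\eta_i(0)=0,\\
u_i&=U_i(\partial)\sigma_i+H_i\big(x_i-X_i(\partial)\sigma_i\big),\qquad\pi_i(\partial)\sigma_i=\bar y_i.
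\end{aligned}\tag{12}$$

The last line is realized as follows. Split $\pi_i=\pi_i^+\pi_i^-$ into its unstable and stable factors. The first row of $T_i$ divided by $\pi_i^+$ has its entries in $\mathbb A$. Let $\theta_i$ be the output of this filter, and set $\pi_i^-(\partial)\sigma_i=\theta_i$ and $\bar y_i=\pi_i^+(\partial)\theta_i$. Take the relative degree of $T_i$ larger than the degrees of $X_i$ and $U_i$. Then every derivative used in (12) is a linear function of controller states.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\alpha<\alpha^*$. For every sufficiently large $k$, independent of the costs, protocol (12) gives $\|y(t)-y^*\|=O(e^{-\alpha t})$, and every $x_i$ converges exponentially.*

*Proof.* By (7), the error $\tilde x_i=x_i-X_i(\partial)\sigma_i$ satisfies $\dot{\tilde x}_i=(A_i+B_iH_i)\tilde x_i$, and $y_i=\bar y_i+C_i\tilde x_i$. Also, $\eta$ stays in the range of $L\otimes I_q$.

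Since $T_i(\alpha)=I$, there is an equilibrium with $y=r=y^*$, $v=b$ and $\eta=-\nabla f(y^*)$. This $\eta$ lies in the range of $L\otimes I_q$ by optimality. Let $\xi$ be the deviation from this equilibrium of $\tilde x$, $r$, $\eta$ and the states of minimal realizations of the filters producing $\theta$ and $v$. These variables form a loop as in Lemma 3. It remains to verify the hypotheses on its linear part.

Consider first the $(r,\eta)$ system with $k=1$, on the subspace where $\eta$ is in the range of $L$. A nonzero eigenvalue $s$ satisfies
$$s^2\|r\|^2+s\,r^*(\mathsf m+L)r+r^*Lr=0$$
for some $r\neq0$, so $\operatorname{Re}s<0$. A constant input $v$ forces $r\in\ker L$ and $v+\mathsf mr\perp\ker L$, that is, $r=-K_0v$. In particular, zero is not an eigenvalue.

Increasing $k$ only rescales time. So for large $k$ all eigenvalues lie to the left of $-\alpha$, and $r=-W_kv$, where $W_k$ is bounded on $\operatorname{Re}p\ge0$ uniformly in $k$ and tends locally uniformly to $K_0$.

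Let $T_{ab}$ denote the diagonal matrix of the $(a,b)$ entries of the $T_i$. These are strictly proper, so $W_kT_{2b}\to K_0T_{2b}$ uniformly on the closed half-plane. Setting $b=0$ in (11) and using the minimum principle gives $\operatorname{He}T_{21}\succeq-\operatorname{diag}(\delta_i)$ there.

If $r=-K_0T_{21}r$, then $r\in\ker L$ and $r^*(\mathsf m+T_{21})r=0$, which forces $r=0$. Hence $I+K_0T_{21}$ is invertible on the closed half-plane, including infinity. For large $k$, so is $I+W_kT_{21}$. Therefore the linear part has all its eigenvalues to the left of $-\alpha$, and
$$-K=T_{12}-T_{11}(I+W_kT_{21})^{-1}W_kT_{22}$$
converges uniformly as $k\to\infty$.

In the limit, $r=-K_0v$, so $r^*v=-r^*\mathsf mr$. Summing (11) over the agents gives
$$\operatorname{Re}b^*M(K+\ell^{-1})b\ge\epsilon\|b\|^2+r^*(\mathsf m-\operatorname{diag}(\delta_i))r\ge\epsilon\|b\|^2.$$
Thus (3) holds for large $k$, and Lemma 3 gives $\xi=O(e^{-\alpha t})$. Finally, $\pi_i^-$ is stable, so $X_i(\partial)\sigma_i$ and $x_i$ converge exponentially. ∎

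**Remark 2.** The PI loop in (12) is that of Kia et al. (2015) and Li et al. (2021). No rank condition on $C_iB_i$ is needed, and the states converge. In exchange, the agents transmit $r_i$ rather than $y_i$, and the choice of $\alpha$, $\delta_i$ and $k$ uses network data.

### 4.2 Optimality of the rate

**Theorem 2.** *Let Assumptions 1–3 hold and let the agents be isotropic. Then no linear protocol attains a rate larger than $\alpha^*$. Hence $\alpha^*$ is the supremum of the rates attained by linear protocols.*

*Proof.* Suppose that a protocol attains $\alpha'$, and fix $0<\alpha<\alpha'$. We show that the spectral radius of $K_0D(\alpha)$ is at most one. This is equivalent to $\mathsf m-D(\alpha)\succeq0$ on $\ker L$, so Remark 1 gives $\alpha\le\alpha^*$. The last assertion then follows from Theorem 1, because (12) can be taken coordinatewise.

*Step 1: interpolation conditions.* Put $b_i=\nabla f_i(y_i)-m_iy_i$ and $\mathcal A_m=\mathcal A+\mathcal B\mathsf m\mathcal C$. Let $-K$ be the strictly proper transfer matrix of $(\mathcal A_m,\mathcal B,\mathcal C)$, which maps $b$ to $y$.

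Take $q=1$, the zero initial state, and $f_i=m_iy_i^2/2+b_iy_i$ with constant $b_i$. Then $y^*=-K_0b$, and the Laplace transform of $y$ is $-Kb/s$. Convergence at rate $\alpha'$ implies that $K\in\mathbb A^{N\times N}$ and $K(\alpha)=K_0$.

In controller canonical form, $y_i=\pi_i(\partial)\sigma_i$, where $\sigma_i$ is a state coordinate. Since $\sigma_i$ is bounded, its transform is analytic for $\operatorname{Re}s>0$. Hence row $i$ of $K$ vanishes on $Z_i$.

It suffices to treat each irreducible diagonal block of $K_0$ separately. To do so, give the agents outside the block the costs $m_i\|y_i\|^2/2$, and replace $K$ by the corresponding principal submatrix. We may thus assume that $K_0$ is irreducible.

*Step 2: slow trajectories.* Let $G=K+\ell^{-1}$ and
$$\mu_\tau(p)=\frac{\cosh\alpha\tau+(p/\alpha)\sinh\alpha\tau-e^{p\tau}}{\cosh\alpha\tau-1}.$$
On the axis, $\mu_\tau$ extends to $\tau\in[-\infty,\infty]$, jointly continuously in $(\tau,\omega)$, with $\mu_0=1-p^2/\alpha^2$ and $\mu_{\pm\infty}=1\pm p/\alpha$. Moreover, $\operatorname{Re}\mu_\tau\ge1$ there.

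Consider finitely many frequencies $\omega_n$ such that $s_n=\mathrm j\omega_n-\alpha$ is not an eigenvalue of $\mathcal A_m$. Take $\beta^n\in\mathbb C^N$, and put $a^n=-G(\mathrm j\omega_n)\beta^n$. We claim that it is impossible to have
$$\operatorname{Re}\sum_n\overline{\beta_i^n}\,\mu_\tau(\mathrm j\omega_n)\,a_i^n>0\quad\text{for all }i\text{ and all }\tau\in[-\infty,\infty].\tag{13}$$

Suppose that (13) holds. Assign one complex coordinate, that is, two real ones, to each frequency. Define
$$b_i(t)=(\beta_i^ne^{s_nt})_n,\qquad a_i(t)=(a_i^ne^{s_nt})_n,\qquad y_i=a_i+b_i/\ell_i.$$
The linear part has a solution with input $b$ and output $y$, namely $\chi(t)=((s_nI-\mathcal A_m)^{-1}\mathcal B\beta^ne^{s_nt})_n$. It lies in $\mathcal S\otimes\mathbb R^q$.

Let $\Psi_i(t)=-\frac1{2\alpha}e^{-2\alpha t}\operatorname{Re}\sum_ns_n\overline{\beta_i^n}a_i^n$. Substitution shows that
$$\Psi_i(t+\tau)-\Psi_i(t)-b_i(t)^\top\big(a_i(t+\tau)-a_i(t)\big)$$
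equals $e^{-2\alpha t-\alpha\tau}(\cosh\alpha\tau-1)$ times the left side of (13). It is therefore nonnegative. Consequently, the convex function
$$\psi_i(a)=\sup_{t\ge0}\big\{\Psi_i(t)+b_i(t)^\top(a-a_i(t))\big\}$$
has the subgradient $b_i(t)$ at $a_i(t)$ for all $t\ge0$.

The Moreau envelope $\phi_i(y)=\min_a\{\psi_i(a)+\ell_i\|y-a\|^2/2\}$ is convex, has an $\ell_i$-Lipschitz gradient, and satisfies $\nabla\phi_i(y_i(t))=b_i(t)$. Letting $t\to\infty$ gives $\nabla\phi_i(0)=0$.

The costs $f_i=m_i\|\cdot\|^2/2+\phi_i$ thus satisfy Assumption 2 and have $y^*=0$, and $\chi$ solves their closed loop. We have $y(0)\neq0$, since otherwise $b=0$ and (13) fails. Hence $\|y(t)\|\ge c\,e^{-\alpha t}$ for some $c>0$, which contradicts the rate $\alpha'$. This proves the claim.

*Step 3: multipliers.* The left sides of (13) form a convex cone of continuous functions on the compact set $\{1,\dots,N\}\times[-\infty,\infty]$. By Step 2, this cone misses the open cone of strictly positive functions. The Hahn–Banach theorem gives finite nonnegative measures $\varrho_i$, not all zero, such that $M_i^0=\int\mu_\tau\,d\varrho_i(\tau)$ and $M^0=\operatorname{diag}(M_i^0)$ satisfy
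$$\operatorname{He}(M^0G)\succeq0\quad\text{on the axis}.\tag{14}$$
The finitely many excluded frequencies are covered by continuity.

If $\varrho_i=0$ and $\varrho_l\ne0$, then the $i$th diagonal entry in (14) is zero, which forces $K_{li}\equiv0$. This contradicts the irreducibility of $K_0$. So every $\varrho_i$ is nonzero, and $\operatorname{Re}M_i^0>0$ on the axis.

Each $M_i^0$ is a locally uniform limit on the axis of elements of $\mathcal M_\alpha$. To see this for $\mu_\tau$ with $\tau$ finite and nonzero, replace the factor $p/\alpha$ by
$$\frac{\cosh\alpha\varepsilon-e^{-p\varepsilon}}{\sinh\alpha\varepsilon},\qquad\varepsilon\tau>0,\quad\varepsilon\to0.$$
The result vanishes at $p=\pm\alpha$ and has the form (2), with two atoms in place of $h$. Convolving the atoms with $\frac{n^2-\alpha^2}{2n}e^{-n|t|}$, for large $n$, gives an element of $\mathcal M_\alpha$. The other values of $\tau$, and the integrals over $\tau$, follow by continuity and convexity.

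We now replace $M^0$ by bounded multipliers. Fix $\epsilon>0$, and put $G_\epsilon=G+\epsilon I$ and $J=(M^{0*})^{-1}$. By congruence, (14) gives $\operatorname{He}(G_\epsilon J)\succ0$ at every frequency. Since $K(\infty)=0$, we also have $\operatorname{He}G_\epsilon\succ0$ at high frequencies. Hence there is $\theta>0$ with $\operatorname{He}[G_\epsilon(J+\theta I)]\succ0$ at every frequency.

Let $M^{(n)}$ be the approximations above, and let $J_n=(M^{(n)*})^{-1}$. The $J_n$ are uniformly bounded on the axis, because $|M_i^{(n)}|\ge M_i^{(n)}(0)\to M_i^0(0)>0$. Moreover,
$$\operatorname{He}[G_\epsilon(J_n+\theta I)]\succeq\big(\theta\epsilon-\|K\|(\|J_n\|+\theta)\big)I.$$
This is positive outside a compact frequency interval that does not depend on $n$. On that interval, positivity holds for large $n$ by uniform convergence.

For such an $n$, put $M_i=M_i^{(n)}/(1+\theta M_i^{(n)})$. Expanding $1/(1+\theta M_i^{(n)})$ in a geometric series shows that $M_i\in\mathcal M_\alpha$. Since $(M^*)^{-1}=J_n+\theta I$, congruence gives
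$$\operatorname{He}(MG_\epsilon)\succeq0\quad\text{on the axis}.\tag{15}$$

*Step 4: separating the agents.* Put $\ell_i'=(\ell_i^{-1}+\epsilon)^{-1}$ and $D'=\operatorname{diag}(\ell_i'\gamma(M_i))$, where $\gamma(M_i)$ is computed for $Z_i$. If $\gamma(M_i)>0$, choose $g_i\in\mathcal H_{Z_i}$ with equality in (8) and $\langle g_i,R_ig_i\rangle=\ell_i'$. Otherwise take $g_i=0$. Define
$$P=\operatorname{diag}\big(M_{i+}(\alpha)g_i(-\alpha)\big),\qquad Q=\operatorname{diag}\big(-g_i(\alpha)/M_{i-}(\alpha)\big).$$
Then $QP=D'$.

For $t\in\mathbb R^N$, apply (15) to the vector with entries $t_ig_i/M_{i-}$, and integrate against the weight in $\langle\cdot,\cdot\rangle$. This gives
$$\sum_{i,l}t_it_l\big\langle g_i,\,M_{i+}K_{il}\,g_l/M_{l-}\big\rangle+\sum_i\frac{t_i^2}{\ell_i'}\langle g_i,R_ig_i\rangle\ge0.$$
Row $i$ of $K$ vanishes on $Z_i$, so (1) evaluates the first sum as $-t^\top PK_0Qt$. Hence $t^\top PK_0Qt\le\|t\|^2$ for all real $t$.

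The matrix $PK_0Q$ has the same eigenvalues as $K_0D'$, and these are real and nonnegative. Taking $t$ to be an eigenvector shows that they are at most one. Since $\gamma(M_i)\ge\gamma_i(\alpha)$, letting $\epsilon\to0$ completes the proof. ∎

**Corollary 1.** *Consider output consensus on a connected graph, with isotropic agents satisfying Assumptions 2 and 3. Suppose that each agent has at most one unstable zero $z_i$, and that at least one agent has such a zero. The supremum of the rates attained by linear protocols is the unique positive root of*
$$\sum_{i:\,Z_i\ne\emptyset}\frac{2\alpha^2(w_i-m_i)}{z_i(z_i+3\alpha)}=\sum_{i=1}^Nm_i.\tag{16}$$

*Proof.* Apply Theorem 2 and (10) with $\ker L=\operatorname{span}\{\mathbf 1_N\}$. ∎

**Remark 3.** The idea of lifting the dimension in Steps 2 and 3 is due to Kharitenko and Scherer (2022). The construction of $\phi_i$ is convex interpolation (Taylor et al., 2017). Steps 2 and 3 extend these ideas to continuous time, a prescribed rate and several agents. Step 4 and Lemmas 4 and 5 then carry out the optimization over all protocols and all multipliers, including noncausal ones.

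**Remark 4.** The dimension of the worst-case costs may depend on the protocol, so Theorem 2 makes no claim for a fixed $q$. Time invariance is essential, as it is for the classical gain margin (Khargonekar et al., 1985). A periodic controller can steer the agents between equilibria as fast as desired, and can therefore run a discrete algorithm at any speed.

### 4.3 Periodic and event-triggered communication

Let $\hat r_i$ be the last value of $r_i$ that agent $i$ has broadcast, and let $e_i=\hat r_i-r_i$. In (12), replace $r_l$ by $\hat r_l$ in both sums. Starting from $t_0^i=0$, agent $i$ broadcasts at the instants
$$t_{n+1}^i=\inf\Big\{t\ge t_n^i+\Delta:\ \|e_i(t)\|\ge\varsigma\Big\|\sum_lL_{il}\hat r_l(t^-)\Big\|\Big\}.\tag{17}$$
The choice $\varsigma=0$ gives periodic communication. In all cases the broadcasts of an agent are at least $\Delta$ apart, which excludes Zeno behavior.

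**Theorem 3.** *In the setting of Theorem 1, fix an admissible $k$. Its conclusions remain true under (17) for all sufficiently small $\Delta>0$ and $\varsigma\ge0$. The thresholds do not depend on the costs.*

*Proof.* The error $e$ enters the loop of Theorem 1 as a disturbance that is linear in $(L\otimes I_q)e$. It keeps $\eta$ in the range of $L\otimes I_q$. By (4) and the equation for $\dot r$,
$$e^{\alpha t}\|\xi(t)\|+\|\xi\|_{[t]}+\|\dot r\|_{[t]}+\|(L\otimes I_q)\hat r\|_{[t]}\le c\,(\|\xi(0)\|+\|e\|_{[t]}).$$

At almost every time, either less than $\Delta$ has passed since agent $i$ last broadcast, or its trigger condition is not met. Thus
$$\|e_i(t)\|\le\int_{\max\{0,t-\Delta\}}^t\|\dot r_i\|\,d\tau+\varsigma\Big\|\sum_lL_{il}\hat r_l(t)\Big\|.$$
Young's convolution inequality now gives
$$\|e\|_{[t]}\le c\,(\Delta e^{\alpha\Delta}+\varsigma)(\|\xi(0)\|+\|e\|_{[t]}).$$
If $c(\Delta e^{\alpha\Delta}+\varsigma)\le1/2$, then $\|e\|_{[t]}\le\|\xi(0)\|$ for all $t$. Hence $\xi=O(e^{-\alpha t})$, and the proof ends as for Theorem 1. ∎

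## 5. Examples

The values below are computed from (9) and (10). In each example, $m_i=m$ and $w_i=\kappa m$.

**Example 1.** Suppose that all agents are isotropic and have the same single unstable zero $z$. For consensus, (16) gives
$$\alpha^*=\frac{2z}{\sqrt{8\kappa+1}-3},$$
whatever the graph, the poles and the relative degrees. For one scalar agent with quadratic costs, the gain margin formula of Tannenbaum (1980) gives $z/(\sqrt\kappa-1)$. Nonquadratic costs therefore cost a factor that tends to $\sqrt2$ as $\kappa\to\infty$. For any fixed agents with at least one unstable zero among them, Lemma 4(b) shows that the consensus rate $\alpha^*$ is of order $\kappa^{-1/2}$.

**Example 2.** Let $\kappa=10$. Suppose that two of $N$ isotropic agents have the zero $z$ and the others have no unstable zero. Each of the two is limited to the rate $z/3$ when it optimizes alone.

In consensus, (16) becomes $36\alpha^2=Nz(z+3\alpha)$. The rate grows linearly with $N$ and is about $8.65z$ for $N=100$.

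In resource allocation, $\ker L$ contains a vector supported on the two slow agents. So (9) gives $\alpha^*=z/3$ for every $N\ge2$.

**Example 3.** Take the six agent models in the first example of Li et al. (2021). Agents 1–4 have no zeros. For agents 5 and 6, the vector $(-2,0,1)^\top$ spans $\ker C_i$. Under the feedback in that paper it is an eigenvector with eigenvalue $0.6$, so $Z_5=Z_6=\{0.6\}$.

For $\kappa=10$, Theorems 1 and 3 give every rate below $(0.3+\sqrt{0.33})/2\approx0.437$, with convergent states. These agents are not isotropic, so Theorem 2 does not assert that this rate is the best.

## 6. Results

At a prescribed exponential rate, the unstable zeros of an agent act as a loss of strong convexity. Under Assumptions 1–3, every rate at which the problem stays strongly convex after these losses is attained by a distributed PI protocol, with continuous or discrete communication. For isotropic agents, this is the exact limit of linear time-invariant protocols in the worst case over costs and dimension.

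Open questions include a closed form of the loss for several zeros, the exact limit for agents that are not isotropic, and the limit in a fixed small dimension.
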